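\documentclass[]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]

\title{Gaussian entropic optimal transport with a general reference:\\
a proof by a difference of squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entropic optimal transport between two Gaussian measures has a closed-form
solution when the reference measure is Gaussian, as shown by Freulon, Georgakis
and Panaretos. We give a short, self-contained proof of their theorem.
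Substituting one symmetric matrix into the scalar identity $r^2-h^2=\eps r$
produces a covariance matrix together with its inverse. The first has the required
marginals, and the second certifies optimality among all couplings through Gibbs'
inequality. The proof needs no reduction to Gaussian couplings, no
differentiation, no matrix equation to be solved and no Schur complement. It does
not use the invertibility assumption of the original statement, and it also yields
the optimal cost and the dual variables.
\end{abstract}

\tableofcontents

\section{Introduction}

\paragraph{Background.}
Optimal transport selects, among the joint laws with two given marginals, one of
least expected cost. Its entropic version \cite{cuturi} adds a Kullback--Leibler
penalty, which draws the solution toward a reference measure. For Gaussian
marginals and a product reference, the solution is explicit
\cite{bojilov,delbarrio,janati,mallasto}. Freulon, Georgakis and Panaretos
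\cite[Thm.~3.1]{fgp} obtained the formula for an arbitrary non-degenerate centered
Gaussian reference, assuming that a certain matrix $M_\eps$ is invertible. Their
theorem is the subject of this paper.

\paragraph{Earlier proofs.}
One way to reach such formulas is to minimize. In \cite{fgp}, the problem is
restricted to Gaussian couplings, the resulting log-determinant objective is shown
to be strictly convex and is differentiated, and a quadratic matrix equation is
solved. Georgakis and Panaretos \cite{gp} recently carried this approach to Hilbert
space. They work with the normalized correlation, and their formula
\cite[Thm.~2.4]{gp} needs no invertibility assumption. For the product reference,
Yun \cite{yun} and Peyr\'e \cite[Sec.~9.6]{peyre} split the reduced problem into
scalar minimizations along singular vectors.

The other way is to verify a candidate. It rests on the classical principle that a
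coupling is optimal if its density has a suitable product form
\cite{csiszar,nutz}. The argument closest to ours is of this kind, and is due to
del Barrio and Loubes \cite[Prop.~2.1, Thms.~2.2--2.3]{delbarrio}. For product
references, they build a covariance matrix from the solution of a Riccati equation,
prove it positive-definite with Schur complements, and invert it by blocks. When
$M_\eps$ is invertible, the substitution $y\mapsto M_\eps y$ reduces the general
problem to theirs. A substitution of this type appears in \cite{zhang}, and
linear Gaussian reference kernels are treated through Riccati equations in
\cite{adm}.

\paragraph{Outline and contributions.}
We keep the verification principle, which we prove in Section \ref{sec:reduction},
and we replace the matrix analysis by a computation with two real numbers. This is
done in Section \ref{sec:closed}. The tool is the Jordan--Wielandt matrix
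$H=\left(\begin{smallmatrix}0&K\\K^T&0\end{smallmatrix}\right)$. It is well known
that even functions of $H$ are block diagonal, while odd functions of $H$ have zero
diagonal blocks (see e.g.\ \cite{abf}). We observe that, after normalization, the
optimal covariance and its inverse are both functions of one such $H$. The marginal
constraints then prescribe the even part of the first function, and optimality
prescribes the odd part of the second. To our knowledge this proof is new. The
formulas are not: they are those of \cite{fgp} and, for singular $M_\eps$, the
Euclidean form of that of \cite{gp}. Section \ref{sec:discussion} compares the
proofs, and Appendix \ref{sec:aux} recalls the two textbook facts that we use.

\paragraph{Notation.}
We write $N_k(X)$ for the centered Gaussian measure on $\R^k$ with covariance $X$,
and $\Pi(\mu,\nu)$ for the set of couplings of $\mu$ and $\nu$. For probability
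measures $\pi$ and $\gamma$, we set $\KL(\pi|\gamma):=\int\log(d\pi/d\gamma)\,d\pi$
if $\pi\ll\gamma$, and $\KL(\pi|\gamma):=+\infty$ otherwise. The notation $X>0$
means that $X$ is symmetric and positive-definite, and $X^{1/2}$ is then its unique
positive-definite square root.

\section{The problem and its reduction to two block conditions}
\label{sec:reduction}

\subsection{Statement of the problem}

Fix $\eps>0$, two $d\times d$ matrices $A,B>0$, and a $2d\times2d$ matrix
$\Sigma>0$. With $\mu=N_d(A)$ and $\nu=N_d(B)$, the problem is
\begin{equation}\label{eq:problem}
W_\Sigma^\eps(\mu,\nu):=\inf_{\pi\in\Pi(\mu,\nu)}I_\Sigma^\eps(\pi),
\qquad
I_\Sigma^\eps(\pi):=\int\|x-y\|^2\,d\pi(x,y)+2\eps\KL(\pi|N_{2d}(\Sigma)).
\end{equation}
Following \cite{fgp}, we write
\[
\Gamma:=\Sigma^{-1}=
\begin{pmatrix}\Gamma_{11}&\Gamma_{12}\\ \Gamma_{12}^T&\Gamma_{22}\end{pmatrix}
\qquad\text{and}\qquad
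M_\eps:=I_d-\eps\Gamma_{12}.
\]

\subsection{Reduction to block conditions}

Call a $2d\times 2d$ matrix $P$ \emph{admissible} if $P>0$ and
\[
P=\begin{pmatrix}F&-M_\eps\\-M_\eps^T&G\end{pmatrix}
\]
for some $d\times d$ matrices $F$ and $G$. To such a matrix we attach the measure
$\gamma_P:=N_{2d}(\eps P^{-1})$ and the number
\begin{equation}\label{eq:J}
J(P):=\tr\big((I_d+\eps\Gamma_{11}-F)A\big)+\tr\big((I_d+\eps\Gamma_{22}-G)B\big)
+\eps\log\frac{\det P}{\det(\eps\Gamma)}.
\end{equation}
The next lemma is the classical verification principle in our setting. Identities
of the same kind appear in \cite{csiszar}, in \cite[proof of Thm.~2.3]{delbarrio}
and in \cite[Prop.~2.9]{gp}.

\begin{lem}\label{lem:gap}
For every admissible $P$ and every $\pi\in\Pi(\mu,\nu)$,
\begin{equation}\label{eq:gap}
I_\Sigma^\eps(\pi)=J(P)+2\eps\KL(\pi|\gamma_P).
\end{equation}
In particular, if $\eps P^{-1}$ has diagonal blocks $A$ and $B$, then $\gamma_P$ is
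the unique solution of \eqref{eq:problem}, and $W_\Sigma^\eps(\mu,\nu)=J(P)$.
\end{lem}

\begin{proof}
Let $p$ and $q$ be the densities of $\gamma_P$ and $N_{2d}(\Sigma)$. Then
\[
\|x-y\|^2+2\eps\log\frac{p(x,y)}{q(x,y)}
=x^T(I_d+\eps\Gamma_{11}-F)x+y^T(I_d+\eps\Gamma_{22}-G)y
+\eps\log\frac{\det P}{\det(\eps\Gamma)},
\]
because the mixed term $2x^T(-I_d+\eps\Gamma_{12}+M_\eps)y$ is zero. The right-hand
side has integral $J(P)$ under every $\pi\in\Pi(\mu,\nu)$. Moreover,
$\KL(\pi|N_{2d}(\Sigma))=\KL(\pi|\gamma_P)+\int\log(p/q)\,d\pi$, possibly with both
sides infinite, since the two Gaussian measures are equivalent and the quadratic
polynomial $\log(p/q)$ is $\pi$-integrable. This proves \eqref{eq:gap}. If
$\eps P^{-1}$ has diagonal blocks $A$ and $B$, then $\gamma_P\in\Pi(\mu,\nu)$, and
Gibbs' inequality (Appendix \ref{sec:aux}) gives the last claim.
\end{proof}

We must therefore exhibit a covariance matrix with given diagonal blocks whose
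inverse has given off-diagonal blocks, as in Dempster's covariance selection
\cite{dempster}.

\section{Closed form from a scalar identity}\label{sec:closed}

\subsection{Primal problem}

Set $K:=A^{1/2}M_\eps B^{1/2}$ and
\begin{equation}\label{eq:S}
S_\eps:=A^{1/2}\Big(KK^T+\frac{\eps^2}{4}I_d\Big)^{1/2}A^{-1/2}.
\end{equation}
The square of $S_\eps$ is $AM_\eps BM_\eps^T+\frac{\eps^2}{4}I_d$, and $S_\eps$ is
the matrix denoted by $(AM_\eps BM_\eps^T+\frac{\eps^2}{4}I_d)^{1/2}$ in
\cite{fgp}. Its eigenvalues are positive.

\begin{thm}\label{thm:main}
For all $A,B,\Sigma>0$ and all $\eps>0$, problem \eqref{eq:problem} has exactly one
solution, namely
\begin{equation}\label{eq:C}
\pi_\eps^\star=N_{2d}\begin{pmatrix}A&C_\eps\\C_\eps^T&B\end{pmatrix},
\qquad
C_\eps=\Big(S_\eps+\frac{\eps}{2}I_d\Big)^{-1}AM_\eps B.
\end{equation}
If $M_\eps$ is invertible, then
\begin{equation}\label{eq:Cinv}
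C_\eps=\Big(S_\eps-\frac{\eps}{2}I_d\Big)(M_\eps^T)^{-1}.
\end{equation}
\end{thm}

The invertible case is \cite[Thm.~3.1]{fgp}. The proof will also give the optimal
cost, found in \cite[Cor.~3.1]{fgp}.

\begin{cor}\label{cor:cost}
For all $A,B,\Sigma>0$ and all $\eps>0$,
\begin{align*}
W_\Sigma^\eps(\mu,\nu)={}&\tr A+\tr B-2\tr S_\eps
+\eps\log\det\Big(S_\eps+\frac{\eps}{2}I_d\Big)\\
&+\eps\Big[\tr(\Gamma_{11}A)+\tr(\Gamma_{22}B)
+\log\frac{\det\Sigma}{\det(AB)}-d-d\log\eps\Big].
\end{align*}
\end{cor}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For real $h$, the number $r=r(h):=\frac{\eps}{2}+\sqrt{h^2+\eps^2/4}$ satisfies
$r>|h|$ and $r^2-h^2=\eps r$. Hence
\begin{equation}\label{eq:scalar}
(1+h/r)(r-h)=\eps,\qquad\text{with both factors positive.}
\end{equation}
We substitute for $h$ the symmetric matrix
$H:=\left(\begin{smallmatrix}0&K\\K^T&0\end{smallmatrix}\right)$. With $R:=r(H)$,
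this gives
\begin{equation}\label{eq:matrix}
(I_{2d}+R^{-1}H)(R-H)=\eps I_{2d},\qquad\text{with both factors}>0.
\end{equation}
Since $H^2=\diag(KK^T,K^TK)$, we have $R=\diag(R_1,R_2)$, where
\[
R_1=\frac{\eps}{2}I_d+\Big(KK^T+\frac{\eps^2}{4}I_d\Big)^{1/2},
\qquad
R_2=\frac{\eps}{2}I_d+\Big(K^TK+\frac{\eps^2}{4}I_d\Big)^{1/2}.
\]
Let $D:=\diag(A^{1/2},B^{1/2})$ and $P_\star:=D^{-1}(R-H)D^{-1}$. By
\eqref{eq:matrix}, $P_\star>0$ and $\eps P_\star^{-1}=D(I_{2d}+R^{-1}H)D$. In
blocks, these two symmetric matrices read
\begin{equation}\label{eq:blocks}
P_\star=\begin{pmatrix}A^{-1/2}R_1A^{-1/2}&-M_\eps\\
-M_\eps^T&B^{-1/2}R_2B^{-1/2}\end{pmatrix},
\qquad
\eps P_\star^{-1}=\begin{pmatrix}A&C\\C^T&B\end{pmatrix},
\end{equation}
with $C=A^{1/2}R_1^{-1}KB^{1/2}$. By Lemma \ref{lem:gap}, $\gamma_{P_\star}$ is the
unique solution of \eqref{eq:problem}.

As $S_\eps+\frac{\eps}{2}I_d=A^{1/2}R_1A^{-1/2}$, the block $C$ is the matrix
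$C_\eps$ of \eqref{eq:C}. Finally,
$AM_\eps BM_\eps^T=(S_\eps+\frac{\eps}{2}I_d)(S_\eps-\frac{\eps}{2}I_d)$ gives
$C_\eps M_\eps^T=S_\eps-\frac{\eps}{2}I_d$, and \eqref{eq:Cinv} follows.
\end{proof}

\begin{rem}[Where $r$ comes from]
To meet the two block conditions, look for a normalized covariance $I_{2d}+u(H)$
with $u$ odd, whose inverse is $(r(H)-H)/\eps$ with $r$ even. The odd and even parts
of $(1+u)(r-h)=\eps$ are $ur=h$ and $r-uh=\eps$. Together they give
$r^2-h^2=\eps r$.
\end{rem}

\begin{proof}[Proof of Corollary \ref{cor:cost}]
We evaluate $J(P_\star)$. The matrices $KK^T$ and $K^TK$ have the same eigenvalues,
with multiplicity. So do $R_1$, $R_2$ and $S_\eps+\frac{\eps}{2}I_d$. The diagonal
blocks $F,G$ of $P_\star$ therefore satisfy
\[
\tr(FA)+\tr(GB)=\tr R=2\tr S_\eps+\eps d.
\]
Conjugation by $\diag(I_d,-I_d)$ turns $R-H$ into $R+H$. Hence
$\det(R-H)^2=\det(R^2-H^2)=\det(\eps R)$, and
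\[
\det P_\star=\frac{\det(R-H)}{\det(AB)}
=\frac{\eps^d\det(S_\eps+\frac{\eps}{2}I_d)}{\det(AB)}.
\]
Insert these two values and $\det(\eps\Gamma)=\eps^{2d}/\det\Sigma$ in
\eqref{eq:J}.
\end{proof}

\subsection{Dual problem}

Seen as a function of $(F,G)$, the quantity $J$ is the dual objective of
\cite{fgp}, additive constants included. The duality formula and the dual solution
\cite[Prop.~3.2, Thm.~3.2]{fgp} thus need no further computation.

\begin{cor}\label{cor:dual}
The maximum of $J$ over admissible matrices equals $W_\Sigma^\eps(\mu,\nu)$. It is
attained only at $P_\star$, whose diagonal blocks are
\[
F_\eps^\star=A^{-1}\Big(\frac{\eps}{2}I_d+S_\eps\Big),
\qquad
G_\eps^\star=B^{-1}\Big(\frac{\eps}{2}I_d+\widetilde S_\eps\Big).
\]
Here $\widetilde S_\eps:=B^{1/2}(K^TK+\frac{\eps^2}{4}I_d)^{1/2}B^{-1/2}$ is the
square root of $BM_\eps^TAM_\eps+\frac{\eps^2}{4}I_d$ analogous to \eqref{eq:S}.
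\end{cor}

\begin{proof}
Taking $\pi=\gamma_{P_\star}$ in \eqref{eq:gap} gives
$W_\Sigma^\eps(\mu,\nu)-J(P)=2\eps\KL(\gamma_{P_\star}|\gamma_P)$. This is
non-negative, and it vanishes exactly when $P=P_\star$. The blocks are read from
\eqref{eq:blocks}.
\end{proof}

\section{Discussion}\label{sec:discussion}

The proof of Theorem \ref{thm:main} consists of the identities \eqref{eq:gap} and
\eqref{eq:scalar}. The proofs by minimization \cite{fgp,gp,peyre,yun} first show
that Gaussian couplings suffice, which already uses Gibbs' inequality, and then
have an optimization problem over matrices left to solve. Here, as in
\cite{delbarrio}, one use of that inequality settles existence, uniqueness and
Gaussianity.

The gain over \cite{delbarrio} lies in the construction of the candidate. On that
route, four things are checked in turn: a matrix solves the Riccati equation, this
matrix is positive-definite, the joint covariance is positive-definite, and its
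inverse has the right blocks. A change of variables is then needed to reach a
general reference, and it breaks down when $M_\eps$ is singular. All these steps are
replaced by \eqref{eq:matrix}. There is nothing to check in \eqref{eq:matrix} beyond
the scalar case, because every matrix in it is a function of $H$. Singular $M_\eps$
needs no separate treatment, because $r\geq\eps$ on the whole real line.

Our argument uses Lebesgue densities and is confined to finite dimension. It does
not replace the Hilbert space analyses of \cite{gp,yun}.

\appendix

\section{Auxiliary results}\label{sec:aux}

\paragraph{Gibbs' inequality.}
For probability measures $\pi$ and $\gamma$, the divergence $\KL(\pi|\gamma)$ is
well defined in $[0,+\infty]$, and it is zero if and only if $\pi=\gamma$. Indeed,
when $v=d\pi/d\gamma$ exists, $\KL(\pi|\gamma)=\int(v\log v-v+1)\,d\gamma$. The
integrand is non-negative and vanishes only where $v=1$.

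\paragraph{Functions of a symmetric matrix.}
Write a real symmetric matrix as $H=U\diag(h_i)U^T$ with $U$ orthogonal, and set
$f(H):=U\diag(f(h_i))U^T$ for $f:\R\to\R$. The map $f\mapsto f(H)$ preserves sums
and products, and $f(H)>0$ whenever $f$ is positive. This is the passage from
\eqref{eq:scalar} to \eqref{eq:matrix}. It also shows that
$r(H)-\frac{\eps}{2}I_{2d}$ is the positive-definite square root of
$H^2+\frac{\eps^2}{4}I_{2d}$. By uniqueness, this square root can be taken block by
block when $H^2$ is block diagonal.

\end{document}
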